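\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathcal}
\newcommand{\reg}{\mathrm{Reg}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{\bf Learning the optimal inspection schedule of a deteriorating system from readings of its maintenance counters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the best inspection schedule of a three-state deteriorating system can be learned in service, with no parametric model, when every detected damage must be repaired. The operator sees only cumulative counters, and reads them $B$ times over a period $t$. Cycle lengths are accumulated with precision $1/t$. We assume that the time to damage has a bounded density, that the delay to failure is independent of it with a bounded $\frac12$-Hölder density, that tails are exponentially small, and that the extra cost of a failure exceeds the cost of an inspection and a renewal. We prove that the minimax regret is $t/B+t^{2/3}$ up to logarithmic factors, and that complete dated records do not lower the exponent $2/3$. About $t^{1/3}$ readings are therefore necessary and sufficient to match complete records. We also attain the exponent $2/3$ for dependent transition times, using dated records, and for any fixed number of states, when damaged systems may be left in service and each cycle has a fixed, sufficiently large allowance of inspections.
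\end{abstract}

\section{Introduction}

Many failures are preceded by a hidden defect that an inspection can reveal. Choosing the inspection dates is an old problem of reliability theory (see \cite{BHP}). Its standard form is the delay-time model of \cite{CW}: the system is sane, then damaged, then failed, and it is renewed when the damage is found or when it fails. The best schedule depends on the laws of the two transition times. Neither time is observed, and the laws are usually fitted in a parametric family (see \cite{BW}).

Briand, Idée and Labart \cite{BIL} showed that very little data is needed for such a fit. From the total numbers of repairs, inspections and failures, they estimate one parameter for each law and prove a central limit theorem. In their simulations the estimates almost coincide with the maximum likelihood ones. They leave richer models and systems with more states for future work.

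In this paper we ask whether counters remain as good as complete records when the laws are nonparametric and the aim is the maintenance decision itself. We measure a strategy by its regret: its expected cost over a period $t$, minus $t$ times the cost rate of the best schedule, periodic or not. Suppose that the time to damage has a bounded density, that the delay to failure is independent of it with a bounded $\frac12$-Hölder density, and that tails are exponentially small. Suppose also that the extra cost of a failure exceeds the cost of an inspection and a renewal, and that the time counter has precision $1/t$. Our main result (Corollary \ref{cor:main}) is that, up to logarithmic factors,
\begin{equation}\label{eq:intro}
\text{the minimax regret with $B$ readings of the counters is}\quad \frac tB+t^{2/3},
\end{equation}
while the minimax regret with complete dated records is $t^{2/3}$. Our model differs from that of \cite{BIL} in two respects. Inspections take place at the chosen dates, and a schedule may end with the renewal of a sane system.

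Nonparametric learning of a maintenance policy has been studied for age replacement, where there is no hidden state (see \cite{FR}). Data-driven replacement with parametric degradation is studied in \cite{MADD}. We know of no earlier minimax result for inspection schedules. Treating a schedule with $m$ dates as the arm of a Lipschitz bandit gives a regret $t^{(m+1)/(m+2)}$ (see \cite{K,KSU}). By \eqref{eq:intro}, learning a whole schedule has the same exponent as learning a single date.

The difficulty is that a damaged system cannot be left running and that counters do not date the failures, so the delay law is estimated slowly. The cost of a schedule, however, is bilinear in the two laws. From two inexpensive pilot estimates we build a linear model of dimension about $\eps^{-1}$ whose error is about $\eps^{3/2}$. This is just enough to evaluate all remaining candidate schedules within $\eps$ while running only such candidates.

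Several ingredients are borrowed. Estimating a distribution function by dyadic interval queries appears in \cite{DLS}. Lemma \ref{lem:sparse} is a sparse grid approximation in the sense of \cite{S}. Elimination in a misspecified linear model follows \cite{LSW}, and the linearization of a bilinear bandit after a pilot stage appears in \cite{JWWN}. Our lower bounds adapt the needle argument of \cite{K} and the reduction from set disjointness of \cite{AMS}.

Section \ref{sec:model} describes the model and Section \ref{sec:tools} collects three tools. Section \ref{sec:main} proves \eqref{eq:intro}. Section \ref{sec:appl} treats dependent transition times and systems with more states.

\section{Model Assumptions}\label{sec:model}

In each cycle the system is damaged at age $Y^s$ and fails at age $Z=Y^s+Y^d$, unless it is renewed before. The pairs $(Y^s,Y^d)$ of successive cycles are i.i.d.\ and nonnegative.

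A \emph{schedule} $\pi$ is a sequence of dates $0<D_1\le D_2\le\cdots$. It is either finite, with a last date that may be $+\infty$, or infinite with finite dates tending to infinity. We set $D_0=0$ and call the pairs $(u,v)=(D_{j-1},D_j)$ the \emph{gaps} of $\pi$. The cycle ends with a renewal at the first inspection that finds a damage, at failure, or at the last date, whichever comes first. As in \cite{BIL}, a failure triggers an unplanned inspection. A cycle with $K$ inspections, this one included, costs
\[
c^iK+c^r+c^f\ind_{\{\text{failure}\}},\qquad c^i>0,\quad c^r,c^f\ge0 .
\]

\begin{definition}\hfill
\begin{itemize}
\item $F_s$ and $F_d$ are the distribution functions of $Y^s$ and $Y^d$, $R_s=1-F_s$ and $\Phi(r)=\int_0^rF_d$.
\item $G(u,z)=\p(Y^s>u,\,Z>z)$, and $\sum_\pi$ denotes a sum over the gaps $(u,v)$ of $\pi$.
\item $\kappa(\pi)$ and $x(\pi)$ are the mean cost and the mean length of a cycle.
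\item $g(\pi)=\kappa(\pi)/x(\pi)$ is the cost rate, and $g^*$ is its infimum over all schedules.
\item $\Delta(\pi)=\kappa(\pi)-g^*x(\pi)\ge0$.
\end{itemize}
\end{definition}

A strategy chooses the schedule $\pi_n$ of each cycle, possibly at random. It knows the costs, the horizon $t\ge3$ and the constant $M$ below. Let $X_n$ be the length of cycle $n$, and let $\nu$ be the first $n$ with $X_1+\dots+X_n\ge t$. The regret is
\[
\reg(t)=\e[\text{total cost of the cycles }1,\dots,\nu]-g^*t .
\]

\begin{definition}
A \emph{full-record strategy} sees the dates and results of all past inspections and the dates of all past failures.

A \emph{counter strategy with $B$ readings} sees only the values of five counters, at the ends of at most $B$ cycles. They are the numbers $N^r$ of renewals, $N^i$ of inspections, $N^d$ of damages found before failure and $N^f$ of failures, and the operating time $t^{-1}\sum_n\lfloor tX_n\rfloor$. The cycle of the next reading, and the schedules used until then, depend only on the previous readings and on independent randomization.
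\end{definition}

\begin{hypo}\label{h1}
$Y^s$ and $Z$ have densities bounded by $M\ge2$, and $\p(Z>z)\le Me^{-z/M}$ for all $z\ge0$.
\end{hypo}

\begin{hypo}\label{h2}
$Y^d$ is independent of $Y^s$. It has a density $f_d\le M$ such that $|f_d(y)-f_d(z)|\le M|y-z|^{1/2}$ for all $y,z\ge0$.
\end{hypo}

The gamma and exponential examples of \cite{BIL} satisfy both hypotheses for a suitable $M$. We write $a\lesssim b$ for $a\le C(\log t)^Cb$, where $C$ depends only on $M$ and the costs. ``With high probability'' means with probability $1-O(t^{-2})$. We put $\ell=C\log t$ with $C$ large, and we let $A$ be the smallest power of $2$ above $3M\log t$. For $\theta\in C^1$ with $\theta(0)=0$, define
\[
H[F,\theta](u,v)=-F(u)\,\theta(v-u)+\int_u^vF(y)\,\theta'(v-y)\,dy .
\]
When $F$ is a distribution function, this equals $\int_u^v\theta(v-y)\,dF(y)$.

\begin{prop}\label{prop:form}
Under Hypothesis \ref{h1},
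\begin{equation}\label{eq:G}
\kappa(\pi)=c^r+\sum\nolimits_\pi\big[(c^i+c^f)G(u,u)-c^fG(u,v)\big],\qquad x(\pi)=\sum\nolimits_\pi\int_u^vG(u,z)\,dz .
\end{equation}
If Hypothesis \ref{h2} also holds and the dates are finite,
\begin{equation}\label{eq:H}
\kappa(\pi)=c^r+\sum\nolimits_\pi\big[c^iR_s(u)+c^fH[F_s,F_d]\big],\qquad x(\pi)=\sum\nolimits_\pi\big[(v-u)R_s(u)-H[F_s,\Phi]\big].
\end{equation}
A strategy with $\e\nu=\infty$ has infinite regret. Otherwise,
\begin{equation}\label{eq:wald}
0\le\reg(t)-\e\sum_{n\le\nu}\Delta(\pi_n)\le g^*\big(A+M^2t^{-3}\,\e\nu\big).
\end{equation}
\end{prop}

\begin{proof}
The gap $(u,v)$ is entered exactly when $Y^s>u$. It then produces one inspection, lasts $\min(Z,v)-u$, and ends in failure when $Z\le v$. This gives \eqref{eq:G}. Conditioning on $Y^s$ gives \eqref{eq:H}.

Every cycle costs at least $c^i$, and $\{\nu\ge n\}$ depends only on the first $n-1$ cycles. Hence the middle term of \eqref{eq:wald} is $g^*\e[\sum_{n\le\nu}X_n-t]$. The bracket lies between $0$ and $Z_\nu\le A+\sum_{n\le\nu}(Z_n-A)_+$, and $\e(Z-A)_+\le M^2t^{-3}$.
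\end{proof}

Let $\pi^\eps$ be the schedule obtained by rounding the dates of $\pi$ up to multiples of $\eps$.

\begin{lemma}\label{lem:red}
There are a constant $x_0>0$ and a finite set $\Pi_t$ of schedules, not depending on the unknown laws, with the following properties under Hypothesis \ref{h1}, for large $t$.
\begin{enumerate}
\item $\log|\Pi_t|\lesssim1$. Each $\pi\in\Pi_t$ has $O(\log t)$ dates, all at most $A$, and $x(\pi)\ge x_0$.
\item $\min_{\Pi_t}g-g^*\lesssim1/t$.
\item If $\pi\in\Pi_t$ and $\eps=2^{-J}\in[1/t,1]$, then $\pi^\eps\in\Pi_t$ and $|g(\pi^\eps)-g(\pi)|\lesssim\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\e Z\ge1/(2M)$, running to failure shows that $g^*\le\bar g:=2M(c^i+c^r+c^f)$. Take $\pi$ with $g(\pi)\le g^*+1/t$. Then $x(\pi)\ge c^i/(\bar g+1)$.

For each integer $0\le p\le2\log_2t$, consider the dates with $2^{-p-1}<R_s(D_j)\le2^{-p}$. If there are more than $2+c^f/c^i$ of them, delete all but the first and the last. Each deletion saves at least $c^i2^{-p-1}$. The failure probability rises by at most $2^{-p-1}$ in total, and the cycle can only get longer. So $g$ does not increase and $x$ does not decrease.

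Next, end the schedule at its first date with $R_s(D_j)\le t^{-2}$, and replace any dates beyond $A$ by the single date $A$. The cost does not increase. The mean length falls by at most $(\e Z^2)^{1/2}/t+\e(Z-A)_+=O(1/t)$. The new schedule has at most $C\log t$ dates and rate $g^*+O(1/t)$. Its last date is therefore at least $a_0:=c^i/(\bar g+1)$.

Let $\Pi_t$ be the set of schedules with at most $C\log t$ dates, all multiples of $2^{-\lceil\log_2t\rceil}$, and with last date in $[a_0,A]$. For these, $x(\pi)\ge\e\min(Y^s,a_0)$ is bounded below. Rounding changes the results of the inspections only if $Y^s$ or $Z$ falls in one of $O(\log t)$ intervals of length $\eps$. Otherwise it changes the length by at most $\eps$. This proves the third property, and the second one follows.
\end{proof}

\section{Three Tools}\label{sec:tools}

The first tool is known (see \cite{HK,BMV}). We recall its proof.

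\begin{lemma}\label{lem:span}
Let $E$ be a finite set of vectors spanning a space of dimension $d\ge1$. There are $e_1,\dots,e_{2d}\in E$ such that every $e\in E$ can be written $e=\sum_s\beta_se_s$ with $\sum_s\beta_s^2\le1$.
\end{lemma}

\begin{proof}
Choose the $e_s$, with repetitions allowed, to maximize the determinant of $\Sigma=\sum_se_se_s^T$. The numbers $e_s^T\Sigma^{-1}e_s$ add up to $d$, so one of them is at most $1/2$. Replacing this $e_s$ by $e$ multiplies the determinant by
\[
(1+e^T\Sigma^{-1}e)(1-e_s^T\Sigma^{-1}e_s)+(e^T\Sigma^{-1}e_s)^2 .
\]
Hence $e^T\Sigma^{-1}e\le1$, and $\beta_s=e_s^T\Sigma^{-1}e$ is suitable.
\end{proof}

Let $[y]_j$ denote $y$ rounded down to a multiple of $2^{-j}$. For $\eps=2^{-J}$, let $\m G_\eps$ be the set of pairs $u\le v$ of multiples of $\eps$ in $[0,A]$. Let $\m V_0$ be the space of functions on $\m G_\eps$ of the form
\[
\sum_{j=0}^J\alpha_j\big([u]_{J-j},[v]_j\big),
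\]
with arbitrary $\alpha_j$. Its dimension is at most $(J+1)(A+1)^2/\eps$.

\begin{lemma}\label{lem:sparse}
Let $\xi$ be bounded and measurable on $[0,A]$, and let $|\varphi(y)-\varphi(z)|\le M|y-z|^{1/2}$. Then $(u,v)\mapsto\int_u^v\xi(y)\varphi(v-y)\,dy$ is within uniform distance $4M\|\xi\|_\infty\sqrt\eps$ of $\m V_0$.
\end{lemma}

\begin{proof}
Extend $\varphi$ by $\varphi(0)$ on the negative axis and put $S(u,v)=\int_0^u\xi(y)\varphi(v-y)\,dy$. Our function is $S(v,v)-S(u,v)$, and $S(v,v)\in\m V_0$. Write
\[
S(u,v)=S(u,[v]_0)+\sum_{j=1}^J\big(S(u,[v]_j)-S(u,[v]_{j-1})\big).
\]
Replacing $u$ by $[u]_{J-j}$ in the $j$th term gives an element of $\m V_0$. It changes that term by at most $2^{j-J}\|\xi\|_\infty M2^{-j/2}$. Summing over $j$ ends the proof.
\end{proof}

The third tool comes from communication complexity.

\begin{thm}[\cite{AMS,BJKS}]\label{thm:disj}
Let $q\ge2$ players hold sets $S_1,\dots,S_q\subset\{1,\dots,L\}$. Either the sets are pairwise disjoint, or they have exactly one common element and are otherwise pairwise disjoint. The players share random numbers and write bits on a common board. Any protocol that decides between the two cases, with error at most $1/3$ on every such input, uses at least $c_qL$ bits in the worst case, where $c_q>0$ depends only on $q$.
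\end{thm}

\section{Main Results}\label{sec:main}

\subsection{Pilot estimates of the two laws}

\begin{lemma}\label{lem:pilot}
Assume Hypotheses \ref{h1} and \ref{h2}, and let $\eps=2^{-J}\in[t^{-1/3},1]$. With $\lesssim\eps^{-1}$ readings, and a total expected cost $\lesssim\eps^{-2}$, one can compute $\hat F_s,\hat F_d,\hat\Phi$ such that, with high probability, uniformly on $[0,A]$,
\begin{equation}\label{eq:pilot}
|\hat F_s-F_s|\lesssim\eps,\qquad|\hat F_d-F_d|+|\hat\Phi-\Phi|\lesssim\sqrt\eps .
\end{equation}
The function $\hat F_s$ is constant on each interval $[j\eps,(j+1)\eps)$.
\end{lemma}

\begin{proof}
In this proof the counters denote their increments over a batch of cycles.

Let $(u,v]\subset[0,A]$ be a dyadic interval with length in $[\eps,1]$. Run $\lceil\ell(v-u)\eps^{-2}\rceil$ cycles with the two dates $u,v$. Then $N^i-N^r$ counts the cycles with $Y^s>u$, and $N^d+N^f$ counts those with $Y^s\le v$. The number of cycles with $u<Y^s\le v$ is therefore
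\[
N^i+N^d+N^f-2N^r .
\]
If $u=0$, use the single date $v$ and the count $N^d+N^f$. Since $\p(u<Y^s\le v)\le M(v-u)$, Bernstein's inequality shows that the frequency is within $\eps$ of this probability, except with probability $2e^{-\ell/(2M+1)}$. Each $(0,j\eps]\subset[0,A]$ is a disjoint union of at most $A+J$ such intervals. Adding their frequencies defines $\hat F_s$. This takes $\lesssim\eps^{-1}$ readings and $\lesssim\eps^{-2}$ cycles of bounded cost.

Now let $h=\eps^{1/3}$. For each positive multiple $\rho\le A+2$ of $h$, run $\lceil\ell\rho^2h^{-5}\rceil$ cycles with inspections of period $\rho$, drawing the first date of each cycle uniformly in $(0,\rho]$. The time from the damage to the next planned inspection is then uniform on $[0,\rho)$. So the failure probability is $\Phi(\rho)/\rho$, whatever $F_s$ is. By Hoeffding's inequality, $\rho N^f/N^r$ is within $h^{5/2}$ of $\Phi(\rho)$, except with probability $2e^{-2\ell}$. A cycle has mean cost $O(1+1/\rho)$, so the total expected cost is $\lesssim h^{-6}=\eps^{-2}$.

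On $[jh,(j+1)h)$, let $\hat\Phi$ be the quadratic that interpolates these estimates at $jh$, $(j+1)h$ and $(j+2)h$, with the value $0$ at $0$. Put $\hat F_d=\hat\Phi'$. If $P$ is the second order Taylor polynomial of $\Phi$ at $jh$, then $\Phi-P=O(h^{5/2})$ and $F_d-P'=O(h^{3/2})$ on $[jh,(j+2)h]$. The quadratic $\hat\Phi-P$ is $O(h^{5/2})$ at the three nodes. Hence it is $O(h^{5/2})$ between them, with derivative $O(h^{3/2})$. As $h^{3/2}=\sqrt\eps$, we get \eqref{eq:pilot}.
\end{proof}

\subsection{The upper bound}

The next Proposition evaluates an arbitrary family of schedules. Apart from the pilot, it runs only rounded members of that family.

\begin{prop}\label{prop:eval}
Assume Hypotheses \ref{h1} and \ref{h2}. Let $\emptyset\ne\m A\subset\Pi_t$ and $\eps=2^{-J}\in[t^{-1/3},1]$. After the pilot of Lemma \ref{lem:pilot}, and $\lesssim\eps^{-3}$ further cycles with schedules in $\{\pi^\eps:\pi\in\m A\}$, one can compute $\hat g$ such that $\max_{\m A}|\hat g-g|\lesssim\eps$ with high probability. The number of readings is $\lesssim\eps^{-1}$.
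\end{prop}

\begin{proof}
Let $\m V$ be the space of functions on $\m G_\eps$ spanned by
\begin{itemize}
\item the space $\m V_0$;
\item the functions $\alpha(u)$, $\alpha(u)(v-u)$, $\alpha(u)\hat F_d(v-u)$ and $\alpha(u)\hat\Phi(v-u)$, with $\alpha$ arbitrary;
\item the functions $H[\hat F_s,\theta]$, with $\theta\in C^1$ and $\theta(0)=0$.
\end{itemize}
Since $\hat F_s$ is a step function, $H[\hat F_s,\theta]$ depends only on the values of $\theta$ at the multiples of $\eps$ in $[0,A]$. So $\m V$ is known after the pilot, and $\dim\m V\lesssim\eps^{-1}$.

Assume \eqref{eq:pilot} and put $\xi=F_s-\hat F_s$. For $(\theta,\hat\theta)$ equal to $(F_d,\hat F_d)$ or $(\Phi,\hat\Phi)$, we have
\[
H[F_s,\theta]=H[\hat F_s,\theta]-\xi(u)\,\hat\theta(v-u)-\xi(u)\,(\theta-\hat\theta)(v-u)+\int_u^v\xi(y)\,\theta'(v-y)\,dy .
\]
The first two terms belong to $\m V$. The third is a product of two pilot errors, and its modulus is $\lesssim\eps^{3/2}$. In both cases $\theta'$ is $\frac12$-Hölder with constant $M$, so by Lemma \ref{lem:sparse} the fourth is at distance $\lesssim\eps^{3/2}$ from $\m V_0$.

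To $\pi\in\m A$ associate the linear form $e_\pi:w\mapsto\sum_{\pi^\eps}w(u,v)$ on $\m V$. Each schedule has $O(\log t)$ gaps. By \eqref{eq:H}, there are thus $w_1,w_2\in\m V$ such that, for all $\pi\in\m A$,
\begin{equation}\label{eq:lin}
|\kappa(\pi^\eps)-c^r-e_\pi(w_1)|+|x(\pi^\eps)-e_\pi(w_2)|\lesssim\eps^{3/2}.
\end{equation}

Lemma \ref{lem:span} gives $\sigma_1,\dots,\sigma_{2d}\in\m A$, with $d\lesssim\eps^{-1}$, and representations $e_\pi=\sum_s\beta_s(\pi)e_{\sigma_s}$ with $\sum_s\beta_s(\pi)^2\le1$. Run each $\sigma_s^\eps$ for $\eps^{-2}$ cycles and read the counters after each batch. This gives the average cost $\bar\kappa_s$, and a value $\bar x_s$ within $1/t$ of the average length. Put
\[
\hat\kappa(\pi)=c^r+\sum_s\beta_s(\pi)(\bar\kappa_s-c^r),\qquad\hat x(\pi)=\sum_s\beta_s(\pi)\bar x_s .
\]
Condition on the pilot. By \eqref{eq:lin}, the biases of these estimators of $\kappa(\pi^\eps)$ and $x(\pi^\eps)$ are
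\[
\lesssim\Big(1+\sum_s|\beta_s(\pi)|\Big)\eps^{3/2}\le(1+\sqrt{2d})\,\eps^{3/2}\lesssim\eps .
\]
The cost and length of each cycle are $\lesssim1$, the squares of the weights of the cycles add up to at most $\eps^2$, and $\log|\m A|\lesssim1$. By Hoeffding's inequality, with high probability all the fluctuations are $\lesssim\eps$. We take $\hat g=\hat\kappa/\max(\hat x,x_0)$ and conclude by Lemma \ref{lem:red}.
\end{proof}

\begin{thm}\label{thm:upper}
For every $t\ge3$ and $B\ge1$, there is a counter strategy with $B$ readings such that, for all laws satisfying Hypotheses \ref{h1} and \ref{h2},
\[
\reg(t)\le C(\log t)^C\Big(\frac tB+t^{2/3}\Big),
\]
where $C$ depends only on $M$ and the costs.
\end{thm}

\begin{proof}
Choose $\Lambda\lesssim1$ so that the error in Proposition \ref{prop:eval} is at most $\Lambda\eps$ and the number of readings is at most $\Lambda/\eps$. Running to failure has regret $O(t)$, which is enough if $B<2\Lambda$ or if $t$ is bounded. Otherwise let $J^*$ be the largest integer with $2^{J^*}\le\min(t^{1/3},B/(2\Lambda))$.

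Start from $\m A_0=\Pi_t$. For $J=0,\dots,J^*$, apply Proposition \ref{prop:eval} to $\m A_J$ with $\eps=2^{-J}$, and set
\[
\m A_{J+1}=\Big\{\pi\in\m A_J:\ \hat g(\pi)\le\min_{\m A_J}\hat g+2\Lambda2^{-J}\Big\}.
\]
Afterwards use one fixed schedule of $\m A_{J^*+1}$. There are at most $\Lambda2^{J^*+1}\le B$ readings.

Suppose that all the evaluations succeed. A minimizer of $g$ on $\Pi_t$ is then never removed, and $g\le\min_{\Pi_t}g+4\Lambda2^{-J}$ on $\m A_{J+1}$. By Lemma \ref{lem:red}, each of the $\lesssim2^{3J}$ cycles that follow the pilot in phase $J$ has $\Delta\lesssim2^{-J}$. The final schedule has $\Delta\lesssim2^{-J^*}$, and it is used for at most $(t+A)/x_0$ cycles on average before the horizon. The pilot of phase $J$ has expected cost $\lesssim2^{2J}$.

Some evaluation fails with probability $\lesssim t^{-2}$. Since $\Delta\lesssim1$ on $\Pi_t$, this event contributes $\lesssim1$. Finally $\e\nu\lesssim t$, and \eqref{eq:wald} gives
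\[
\reg(t)\lesssim\sum_{J\le J^*}2^{2J}+t\,2^{-J^*}\lesssim t^{2/3}+t/B.\qedhere
\]
\end{proof}

\subsection{The lower bounds}

The lower bounds are local, and they hold even if the delay law is known. In view of Section \ref{sec:appl}, we fix $2\le m\le\infty$ and allow only schedules with at most $m$ dates, both in the strategies and in $g^*$. The model of Section \ref{sec:model} is the case $m=\infty$.

\begin{hypo}\label{h3}
$Y^d$ is independent of $Y^s$ and exponential with parameter $\lambda$. The reference law $F_0$ has a finite mean and a continuous positive density $f_0$ on $(0,\infty)$. When $F_s=F_0$, some optimal schedule $\pi^*$ has a finite date $u^*$ that is not its last one.
\end{hypo}

\begin{thm}\label{thm:lower}
Assume Hypothesis \ref{h3} and let $\eta>0$. Let $\m F$ be the set of distribution functions $F\ge F_0$ with a density $f$ such that $|f-f_0|\le2\eta$. There is $c>0$ such that, for all large $t$,
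\begin{enumerate}
\item[(a)] every full-record strategy has $\sup_{F_s\in\m F}\reg(t)\ge c\,t^{2/3}(\log t)^{-1/3}$;
\item[(b)] for all $B\ge1$, every counter strategy with $B$ readings has $\sup_{F_s\in\m F}\reg(t)\ge c\,t/(B\log t)$.
\end{enumerate}
\end{thm}

We need some preparation. In this subsection, constants may depend on $F_0$, $\lambda$, $\eta$, $m$ and the costs. Let $g_0$ be the optimal rate under $F_0$. For $0<\gamma\le g_0$, put $b=c^f-\gamma/\lambda$ and $\Psi_F=\kappa-\gamma x$, computed with $F_s=F$. If $P_d(\pi)$ is the failure probability, the mean time spent in the damaged state is $P_d(\pi)/\lambda$, as observed in \cite{BIL}. Hence
\begin{equation}\label{eq:Psi}
\Psi_F(\pi)=c^r+c^i\sum\nolimits_\pi(1-F(u))+b\,P_d(\pi)-\gamma\int_0^{\sup\pi}(1-F(y))\,dy .
\end{equation}
We have $b>0$. Otherwise, with $\gamma=g_0$, deleting $u^*$ from $\pi^*$ would make $\Psi_{F_0}$ negative.

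Choose $0<r_0<u^*$ so small that $u^*$ is the only date of $\pi^*$ in $U=(u^*-r_0,u^*+r_0)$, and that
\[
c_0:=c^i\big(1-F_0(u^*+r_0)\big)-2c^f\lambda r_0>0 .
\]
We may assume $4\eta\le\inf_Uf_0$. All the distribution functions below agree with $F_0$ outside $U$.

Let $n(\pi)$ be the number of dates of $\pi$ in $U$. Let $\pi'$ be $\pi$ with all these dates deleted except the last. Each deletion saves at least $c^i(1-F_0(u^*+r_0))$ in \eqref{eq:Psi} and raises $P_d$ by at most $2\lambda r_0$. So
\begin{equation}\label{eq:del}
\Psi_F(\pi)\ge\Psi_F(\pi')+c_0\,(n(\pi)-1)_+ .
\end{equation}
For a continuous perturbation $\delta$ supported in $U$, \eqref{eq:Psi} and the definition of $H$ give
\begin{equation}\label{eq:pert}
\Psi_{F+\delta}(\pi)=\Psi_F(\pi)-\sum\nolimits_\pi a(v-u)\,\delta(u)+\int\delta(y)\,\omega_\pi(y)\,dy .
\end{equation}
Here $a=c^i+bF_d$ takes values in $[c^i,c^i+c^f]$. The function $\omega_\pi$ equals $bf_d(v-y)+\gamma$ on the gap $(u,v)$ and $0$ after the last date, so that $0\le\omega_\pi\le c^f\lambda$.

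The next Proposition changes $F_0$ slightly so that a whole interval of dates becomes optimal. Its proof is in Appendix \ref{app}.

\begin{prop}\label{prop:flat}
Under Hypothesis \ref{h3}, there are $r\in(0,r_0/2]$, $\gamma\in(0,g_0)$, and an $\eta$-Lipschitz function $\delta\ge0$ supported in $W=[u^*-r,u^*+r]$, such that $F_1=F_0+\delta$ has two properties. First, $\Psi_{F_1}\ge0$. Second, for each $u\in W'=[u^*-r/4,u^*+r/4]$, the infimum of $\Psi_{F_1}$ is $0$ over the schedules for which $u$ is the only date in $U$ and is not the last date.
\end{prop}

Since $\kappa\ge c^i$, the optimal rate under $F_1$ is $\gamma$, and $\Delta=\Psi_{F_1}$ under $F_1$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Cut $W'$ into $L$ intervals $I_1,\dots,I_L$ of length $2\eps$. Let $\phi_l$ be the tent function on $I_l$ with height $\eta\eps$. We say that $\pi$ \emph{points to} $l$ if it has exactly one date in $U$, and this date is in $I_l$.

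\emph{Step 1: small regret locates the highest tent.} Let $q$ be a large integer, and consider
\begin{equation}\label{eq:alt}
F=F_1+\sum_lz_l\phi_l,\qquad z_{l^*}=1,\qquad0\le z_l\le1/q\ \text{ for }l\ne l^* .
\end{equation}
Then $F\in\m F$. Apply Proposition \ref{prop:flat} at the center of $I_{l^*}$. By \eqref{eq:pert},
\[
\inf\Psi_F\le-c^i\eta\eps+C\eps(1/q+\eps).
\]
As $x\le\e Z$ is bounded, the optimal rate under $F$ satisfies $g^*\le\gamma(1-c_1\eps)$ for large $q$ and small $\eps$, where $c_1>0$ does not depend on $q$.

Suppose that $\pi$ does not point to $l^*$. If $n(\pi)\le1$, then \eqref{eq:pert} gives $\Psi_F(\pi)\ge-C\eps/q$. If $n(\pi)\ge2$, then \eqref{eq:del} and \eqref{eq:pert} give $\Psi_F(\pi)\ge c_0-C\eps>0$. Since $\kappa\ge c^i$, in both cases $\gamma x\le(1+C\eps/q)\kappa$. We fix $q$ so large that
\[
\Delta(\pi)\ge\kappa(\pi)\big[1-(1-c_1\eps)(1+C\eps/q)\big]\ge c_2\eps
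\]
for some $c_2>0$.

By Markov's inequality for $Z_1+\dots+Z_{n_0}$, there is $c_3>0$ such that $n_0=\lfloor c_3t\rfloor$ satisfies $\p(\nu<n_0)\le1/10$ for all laws in $\m F$. Draw an index $n$ uniformly in $\{1,\dots,n_0\}$. Put $\hat l=l$ if $n\le\nu$ and $\pi_n$ points to $l$, and $\hat l=0$ otherwise. The left inequality in \eqref{eq:wald} needs only $\e Z<\infty$. Under \eqref{eq:alt}, it gives
\[
\reg(t)\ge c_2\eps\,n_0\big(\p(\hat l\ne l^*)-1/10\big).
\]
Thus $\reg(t)\ge ct\eps$ as soon as $\p(\hat l=l^*)\le3/4$ for one law of the form \eqref{eq:alt}.

\emph{Step 2: proof of (a).} We compare $F_1$, with density $f_1$, to the laws $F_1+\phi_l$. Put
\[
Q(u,z)=\int_u^ze^{-\lambda(z-y)}f_1(y)\,dy,\qquad Q_l(u,z)=\int_u^ze^{-\lambda(z-y)}\phi_l'(y)\,dy .
\]
Under $F_1$, a damage is found at the end of the gap $(u,v)$ with probability $Q(u,v)$. A failure occurs at $z\in(u,v)$ with density $\lambda Q(u,z)$. The only other outcome is a sane system at the last date $D$, with probability $1-F_1(D)$. Under $F_1+\phi_l$, we replace $Q$ by $Q+Q_l\ge Q/2$ and $F_1(D)$ by $F_1(D)+\phi_l(D)$.

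The $Q_l(u,z)$ vanish unless $(u,z)$ meets $W$. Suppose that it does, and let $\bar u=u^*+r_0$. For $z\le\bar u$ we have $Q(u,z)\ge c(z-u)$ and $\sum_l|Q_l(u,z)|\le C\min(z-u,\eps)$, where the bound $C\eps$ comes from an integration by parts. For $z>\bar u$ we have $Q_l(u,z)=e^{-\lambda(z-\bar u)}Q_l(u,\bar u)$ and $Q(u,z)\ge e^{-\lambda(z-\bar u)}Q(u,\bar u)$. With $s=\min(z,\bar u)-u$, we obtain
\[
\sum_l\frac{Q_l(u,z)^2}{Q(u,z)}\le C\,\frac{\min(s,\eps)^2}{s}\,e^{-\lambda(z-\bar u)_+}.
\]
The integral of this bound in $z$ is at most $C\eps^2\log(1/\eps)$. Its value at $z=v$ is at most $C\eps$, and at most $C\eps^2$ unless both $u$ and $v$ are in $U$. At most $n(\pi)+1$ gaps meet $W$. The sane outcome contributes at most $C\sum_l\phi_l(D)^2\le C\eps^2$.

Let $\mathrm{KL}_l(\pi)$ be the Kullback divergence of the record of one cycle under $F_1$ with respect to its law under $F_1+\phi_l$. Bounding it by the $\chi^2$ divergence and using \eqref{eq:del}, we get
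\[
\sum_l\mathrm{KL}_l(\pi)\le C\eps^2\log(1/\eps)+C\eps\,(n(\pi)-1)_+\le C\eps^2\log(1/\eps)+C\eps\,\Psi_{F_1}(\pi).
\]
If the regret under $F_1$ is at most $t\eps$, then $\e\nu\le Ct$ and $\e\sum_{n\le\nu}\Psi_{F_1}(\pi_n)\le t\eps$ under $F_1$. By the chain rule, the divergences of the whole record up to cycle $\nu$ have an average over $l$ of at most $Ct\eps^3\log(1/\eps)$. Pinsker's inequality gives
\[
\frac1L\sum_l\p_{F_1+\phi_l}(\hat l=l)\le\frac1L+C\sqrt{t\eps^3\log(1/\eps)} .
\]
For $L=\lceil C'(t\log t)^{1/3}\rceil$ with $C'$ large, this is at most $3/4$, and Step 1 applies. In either case, some law in $\m F$ gives a regret of at least $ct\eps$. This proves (a).

\emph{Step 3: proof of (b).} We may assume that the regret is at most $t$ on $\m F$. Suppose that $\p(\hat l=l^*)>3/4$ for all the laws \eqref{eq:alt}. We build a protocol for the problem of Theorem \ref{thm:disj}.

Player $p$ knows the law $F^p=F_1+\sum_{l\in S_p}\phi_l$. With their shared random numbers, the players draw the index $n$ and the randomization of the strategy, and assign each cycle to a uniformly chosen player. They then simulate the first $n-1$ cycles. Up to the next reading, all of them know the schedules. Each player simulates the assigned cycles privately, with the law $F^p$. At a reading, each player writes the contribution of these cycles to the five counters, the time being counted in units of $1/t$. The counters are the sums of these contributions. This is an exact simulation under the law $q^{-1}\sum_pF^p$.

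If a number to be written exceeds $t^2$, or if $\pi_n$ points to no index, the players answer ``disjoint''. If $\pi_n$ points to $l$, each player says whether $l\in S_p$, and they answer ``intersecting'' exactly when all say yes. The protocol uses at most $CqB\log t$ bits, and it is always right on disjoint sets.

If the sets share the element $l^*$, the simulated law has the form \eqref{eq:alt}. On $\{n\le\nu\}$, only a number of inspections can exceed $t^2$. This has probability $O(1/t)$, because the expected total cost is $O(t)$. So the answer is right with probability at least $3/4-O(1/t)\ge2/3$.

For $L=\lceil C'B\log t\rceil$ with $C'$ large, this contradicts Theorem \ref{thm:disj}. Step 1 then gives (b).
\end{proof}

\begin{lemma}\label{lem:ex}
If $c^f>c^i+c^r$, Hypothesis \ref{h3} holds for every $2\le m\le\infty$ when $Y^s$ and $Y^d$ are independent and exponential with parameter $1$.
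\end{lemma}

\begin{proof}
The schedule with the single date $\rho$ has rate
\[
\frac{c^i+c^r+c^f\big(1-(1+\rho)e^{-\rho}\big)}{2-(2+\rho)e^{-\rho}} .
\]
It is strictly better than running to failure when $\rho c^f>(2+\rho)(c^i+c^r)$, which holds for large $\rho$.

Let $m=\infty$. A system found sane is as good as new. So the rate of any schedule is at least a weighted mean of the rates of the infinite periodic schedules whose periods are its positive gaps. The periodic rate is continuous in the period $\rho\in(0,\infty]$ and tends to infinity at $0$. It is at most the rate displayed above. Its minimum is therefore attained at a finite period, and that schedule is optimal.

For finite $m$, an optimal schedule exists by compactness of $[0,\infty]^j$, $j\le m$, and its first date is finite. If it has a single date $\rho$, the schedule $(\rho,2\rho)$ is at least as good.
\end{proof}

For these laws and $\eta\le1/2$, every element of $\m F$ satisfies Hypotheses \ref{h1} and \ref{h2} with $M=2$. A counter strategy is also a full-record strategy. Theorems \ref{thm:upper} and \ref{thm:lower} thus give our main result.

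\begin{cor}\label{cor:main}
Let $M\ge2$ and $c^f>c^i+c^r$. Let $\m R(t,B)$ be the minimax regret of counter strategies with $B$ readings, over the laws satisfying Hypotheses \ref{h1} and \ref{h2}. There are $c,C>0$ such that, for all large $t$ and all $B\ge1$,
\[
c\left(\frac{t}{B\log t}+\frac{t^{2/3}}{(\log t)^{1/3}}\right)\le\m R(t,B)\le C(\log t)^C\left(\frac tB+t^{2/3}\right).
\]
The minimax regret of full-record strategies satisfies the same bounds without the terms in $B$.
\end{cor}

\section{Applications to More General Systems}\label{sec:appl}

\subsection{Dependent transition times}

Failure dates do not lower the exponent, but they allow us to drop Hypothesis \ref{h2}.

\begin{thm}\label{thm:dep}
There is a full-record strategy with $\reg(t)\lesssim t^{2/3}$ for every joint law of $(Y^s,Y^d)$ satisfying Hypothesis \ref{h1}.
\end{thm}

\begin{proof}
It is enough to replace Proposition \ref{prop:eval} in the proof of Theorem \ref{thm:upper}. For each $u$ that starts a gap of some $\pi^\eps$, $\pi\in\m A$, choose such a schedule whose gap $(u,v_u)$ is longest. Run it for $\eps^{-2}$ cycles. This takes $\lesssim\eps^{-3}$ cycles in all.

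The record of each cycle shows, for every $z\in[u,v_u]$, whether $Y^s>u$ and $Z>z$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with high probability all these values $G(u,z)$ are estimated with error $\lesssim\eps$. By \eqref{eq:G}, the same is true of $\kappa(\pi^\eps)$ and $x(\pi^\eps)$ for all $\pi\in\m A$.
\end{proof}

\subsection{Any fixed number of states}

Let the system have working states $0,\dots,k$ and a failed state $k+1$. Let $T_j$ be the first age at which the state is at least $j$, so that $T_1\le\dots\le T_{k+1}=Z$. An inspection reveals the current state. A \emph{policy} makes at most $m$ inspections per cycle. After each one it renews the system or chooses the next date, according to the results so far. In particular, it may leave a damaged system in service. A failure ends the cycle. Strategies now choose policies, and $g^*$ is the infimum of the rate over these policies.

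\begin{hypo}\label{h4}
Each $T_j$ has a density bounded by $M$, and $\p(Z>z)\le Me^{-z/M}$. The cost of a cycle is a known function of its sequence of results, with values in $[1/M,M]$.
\end{hypo}

The dependence between the $T_j$ is arbitrary, and states may be skipped.

\begin{thm}\label{thm:k}
Fix $k\ge1$ and a finite $m\ge2k+2$. There is a strategy such that $\reg(t)\le C(\log t)^Ct^{2/3}$ under Hypothesis \ref{h4}, where $C$ depends only on $k$, $m$ and $M$.
\end{thm}

\begin{proof}
Here $\lesssim$ may depend on $k$ and $m$. Let $\eps$ be a power of $2$ of order $t^{-1/3}$. We call \emph{dyadic box} a product of $k+1$ dyadic subintervals of $(0,A]$, each of length at least $\eps$. Let $p(Q)=\p((T_1,\dots,T_{k+1})\in Q)$. Inspecting at the endpoints of the sides of $Q$ shows whether this event occurs, and takes at most $2k+2$ inspections.

The parent of a dyadic box is obtained by replacing its first side shorter than $A$ by the dyadic interval of double length that contains it. The root $(0,A]^{k+1}$ receives the estimate $\hat p=1$. Whenever $\hat p(Q)\ge2\eps$, we estimate the mass of each child of $Q$ by its frequency in $\lceil\ell\,\hat p(Q)\eps^{-2}\rceil$ new cycles. Boxes that are never reached receive $\hat p=0$.

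If $|\hat p(Q)-p(Q)|\le\eps$ and $\hat p(Q)\ge2\eps$, a child of $Q$ has mass at most $\frac32\hat p(Q)$. By Bernstein's inequality, its error exceeds $\eps$ with probability at most $2e^{-\ell/4}$. The number of boxes is polynomial in $t$. So all the boxes reached have error at most $\eps$, except with probability $t^{-C'}$, where $C'$ is as large as we wish.

On this event, a box that is not reached has mass at most $3\eps$. A box whose children are sampled has $\hat p\le2p$ and at most $2k+2$ children. Boxes of the same shape are disjoint, and there are $\lesssim1$ shapes. Hence $\lesssim\eps^{-2}$ cycles are used. Any product of intervals, once cut at $A$ and rounded, is a disjoint union of $\lesssim1$ dyadic boxes. Its probability is therefore known with error $\lesssim\eps$.

Under a given policy, each sequence of results corresponds to a product of intervals, and so does its intersection with $\{Z>z\}$. The number of such sequences is bounded. Since the mean length is $\int_0^\infty\p(X>z)\,dz$, we obtain $\kappa$ and $x$ with error $\lesssim\eps$, for all policies at once.

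A policy that renews a system in state $0$ before age $a_0$ has $x\le a_0+(Ma_0\,\e Z^2)^{1/2}$. For a small constant $a_0$, it is worse than running to failure, and we discard it. The other policies have $x\ge\e\min(T_1,a_0)$, which is bounded below, so their rates are known with error $\lesssim\eps$. From then on, use a policy whose estimated rate is within $\eps$ of the infimum.

The number of exploration cycles is always polynomial in $t$, so the exceptional event contributes $O(1)$ for large $C'$. The proof of \eqref{eq:wald} is unchanged, and gives $\reg(t)\lesssim\eps^{-2}+t\eps$.
\end{proof}

\begin{rem}
The exponent $2/3$ cannot be lowered in Theorem \ref{thm:dep} when $c^f>c^i+c^r$, by Corollary \ref{cor:main}. For these costs and $M$ large, it cannot be lowered in Theorem \ref{thm:k} either. To see this, take $T_1=\dots=T_k=Y^s$ with the laws of Theorem \ref{thm:lower} and Lemma \ref{lem:ex}. Associate to a policy the schedule that it follows as long as the system is found sane. Leaving a damaged system in service can only increase $\Psi_F$, because $b>0$. It gives no information on $F_s$, because $Y^d$ is exponential. Steps 1 and 2 therefore apply to policies, with $n(\pi)$ and ``points to'' referring to the associated schedule.
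\end{rem}

\section{Conclusion}

Under the assumptions of Corollary \ref{cor:main}, the counters of \cite{BIL}, together with the operating time, are as useful as complete records for learning when to inspect, up to logarithmic factors. About $t^{1/3}$ readings are enough for this, and polynomially fewer are not.

Several questions remain open. We do not know whether counters attain the exponent $2/3$ without Hypothesis \ref{h2} when every detected damage must be repaired. Theorem \ref{thm:k} does not cover compulsory repair at an intermediate state. We have not optimized the powers of $\log t$, and we make no claim about the computing time of the strategies.

\appendix
\section{Proof of Proposition \ref{prop:flat}}\label{app}

Let $r\le r_0/2$ be small and put $\gamma=g_0-r^2$, so that $\Psi_{F_0}\ge0$. Let $\m S$ be the set of schedules $\sigma$ with at most $m-1$ dates, none in $U$ and at least one after $U$. For $u\in U$, let $\sigma_u$ be $\sigma$ with the date $u$ added. Let $u^-\ge0$ and $u^+\le\infty$ be its neighbors, which do not depend on $u$.

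Let $\m K$ be the set of $\eta$-Lipschitz functions on $W$ with $0\le\delta(u)\le\eta(r-|u-u^*|)$, extended by $0$ outside $W$. For $\delta\in\m K$ and $u\in W$, define
\[
\psi_\sigma(u)=\frac{\Psi_{F_0}(\sigma_u)+\int\delta\,\omega_{\sigma_u}}{a(u^+-u)}\ge0,\qquad
\Gamma\delta(u)=\min\Big\{\eta(r-|u-u^*|),\ \inf_{\sigma\in\m S}\psi_\sigma(u)\Big\}.
\]

We first check that $\Gamma\delta\in\m K$ for small $r$. By \eqref{eq:Psi},
\[
\frac{d}{du}\Psi_{F_0}(\sigma_u)=-a(u^+-u)f_0(u)+b\int_{u^-}^u\lambda e^{-\lambda(u-y)}f_0(y)\,dy .
\]
These derivatives are uniformly equicontinuous on $U$, over all $\sigma$ and $\gamma$. Fix $\zeta>0$. If one of them has modulus at least $\zeta$ at some $u\in W$, it has modulus at least $\zeta/2$ within a distance $s(\zeta)\in(0,r_0/2)$ of $u$. Since $\Psi_{F_0}\ge0$, this forces $\Psi_{F_0}(\sigma_u)\ge\zeta s(\zeta)/2$. So the derivative is uniformly small at the points of $W$ where $\Psi_{F_0}(\sigma_u)$ is small.

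The derivative of $\int\delta\,\omega_{\sigma_u}$ in $u$ is $O(\|\delta\|_\infty)=O(r)$. The denominator $a(u^+-u)$ is at least $c^i$ and has a bounded derivative. Where $\psi_\sigma\le\eta r$, we have $\Psi_{F_0}(\sigma_u)=O(r)$. For small $r$, it follows that $|\psi_\sigma'|\le\eta$ at all such points, for all $\sigma$ and $\delta$. Each $\min(\psi_\sigma,\eta r)$ is then $\eta$-Lipschitz, and so is $\Gamma\delta$.

For the uniform norm, $\Gamma$ has Lipschitz constant at most $2rc^f\lambda/c^i$, which is less than $1$ for small $r$. Let $\delta$ be its fixed point and $F_1=F_0+\delta$. By \eqref{eq:pert},
\begin{equation}\label{eq:fix}
\Psi_{F_1}(\sigma_u)=a(u^+-u)\big(\psi_\sigma(u)-\delta(u)\big)\ge0,\qquad u\in W .
\end{equation}
If $n(\pi)\le1$ and $\pi$ is not of this form, no gap of $\pi$ starts in $W$. Then \eqref{eq:pert} gives $\Psi_{F_1}(\pi)\ge\Psi_{F_0}(\pi)\ge0$. By \eqref{eq:del}, $\Psi_{F_1}\ge0$ for all schedules.

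Finally, $\pi^*=\sigma_{u^*}$ for some $\sigma\in\m S$, and $\Psi_{F_0}(\pi^*)=r^2x(\pi^*)$. Hence $\delta(u^*)\le\psi_\sigma(u^*)=O(r^2)$, which is less than $\eta r/2$ for small $r$. For $u\in W'$ we get
\[
\delta(u)<3\eta r/4\le\eta(r-|u-u^*|).
\]
So $\delta(u)=\inf_\sigma\psi_\sigma(u)$ on $W'$, and \eqref{eq:fix} gives $\inf_\sigma\Psi_{F_1}(\sigma_u)=0$. \qed

\end{document}
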